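\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}

\title{Smoothed Online PCA and Matrix Regression in High Dimensions\\ via Sliced Steiner Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smoothed online convex optimization with matrix decisions. For general convex costs the competitive ratio is linear in the number of matrix entries. Known dimension-free bounds require costs that grow away from a single minimizer, or costs with low-dimensional domains. Least squares and principal component analysis (PCA) have neither property, and we show that both nevertheless admit dimension-free ratios. For regression with $k$ features and any number of outputs, we give an $O(k^{3/2})$-competitive algorithm under Frobenius or trace-norm switching costs. For rank-$k$ PCA in any ambient dimension, with trace-norm switching costs, we give an $O(k^{3/2}\log(2k))$-competitive algorithm. These bounds hold for all horizons and assume nothing about the data. Both problems have an $\Omega(\sqrt k)$ lower bound, which for $T$ rounds of regression in the Frobenius norm we match within a factor $O(\log T)$. Our method, the Sliced Steiner Point, solves one-dimensional projections of the problem separately and averages the solutions.
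\end{abstract}

\section{Introduction}

In this paper we give dimension-free competitive algorithms for two basic matrix problems in smoothed online convex optimization (SOCO). In SOCO, a convex function $f_t$ is revealed in each round, and the learner responds with an action $x_t$. The learner pays the \emph{hitting cost} $f_t(x_t)$ and the \emph{switching cost} $\|x_t-x_{t-1}\|$. Its total is compared with that of the best sequence of actions in hindsight. The model arose in data center management \citep{lin2013} and contains convex body chasing \citep{friedman1993}.

\paragraph{Dimension-free SOCO.}
For arbitrary convex costs on $\R^d$ the optimal competitive ratio is $\Theta(d)$. The upper bound is due to \citet{sellke2020} and \citet{argue2021}, and \citet{christianson2026} proved a matching lower bound in every norm. Good guarantees in high dimensions must therefore use the structure of the costs.

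\citet{chen2018} asked which structure suffices. Their algorithm, Online Balanced Descent (OBD), is $(3+O(1/\alpha))$-competitive in Euclidean space when each cost grows with slope at least $\alpha$ away from its minimizer. Later work sharpened this bound and treated well-conditioned costs and quadratic growth \citep{zhang2021,argue2020,he2026}. The mechanism behind such bounds is that a comparator with small hitting cost must be near the minimizer, so the learner knows where to go. \citet{argue2020} found a second mechanism: if each cost is finite only on an affine subspace of dimension $k$, the ratio is $O(k)$.

\paragraph{Matrix decisions.}
\citet{chen2018} point out that the action can be a matrix, with a matrix norm as the switching cost. The most common costs on matrices, however, fall outside both mechanisms. In regression, the learner maintains a linear map $X\in\R^{n\times k}$ and pays $\|Xa_t-b_t\|^2$. This cost vanishes on an affine subspace of dimension $n(k-1)$. In PCA, the learner maintains a $k$-dimensional subspace of $\R^n$ and pays the squared distance to a data point. Each point again leaves most directions unconstrained. To our knowledge, all previous horizon-independent ratios for these problems grow polynomially with $n$. The general bound gives $O(nk)$ for regression, which becomes $O(k\sqrt n)$ if the rows are treated separately, and it gives $O(n^2)$ for PCA.

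\paragraph{Contributions of this paper.}
We remove the dependence on $n$ from both problems.

For \emph{regression}, Theorem~\ref{thm:reg} gives a competitive ratio of $O(k^{3/2})$. It needs no boundedness, conditioning or excitation of the features. It holds even if the learner pays for switching in the trace norm while the comparator pays in the smaller Frobenius norm. When both pay in the Frobenius norm, the ratio over $T\ge2$ rounds is also $O(\sqrt k\log T)$.

For \emph{PCA}, Theorem~\ref{thm:pca} gives a ratio of $O(k^{3/2}\log(2k))$ over the usual convex relaxation of the rank-$k$ projections. It also gives a ratio of $O(k^{7/2})$ for a deterministic learner that must play an actual subspace.

Proposition~\ref{prop:lower} shows that both problems require ratio $\Omega(\sqrt k)$. Their optimal ratios are therefore $k^{\Theta(1)}$, uniformly in $n$. For PCA this separates matrices from vectors exponentially. With $n=k+1$ and diagonal matrices, the problem is the uniform metrical task system, whose randomized ratio is $\Theta(\log n)$ \citep{borodin1992}. In contrast, the standard regret bounds carry over unchanged from the diagonal case to PCA \citep{warmuth2008}.

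Our algorithm runs the functional Steiner point of \citet{sellke2020} on every Gaussian projection of the outputs and averages the results. The analysis first shows, by induction on $k$, that the costs of all these runs have a common linear majorant. This step loses a factor $2^{O(k)}$. Interpolation and Gaussian moment bounds then reduce the loss to the square root of its logarithm.

We do not determine the optimal exponent of $k$ for unbounded horizons; our bounds place it between $1/2$ and $3/2$. Unlike OBD, our algorithms use past costs and exact integrals, and we make no claim about their running time.

\section{Matrix Optimization with Switching Costs}

All matrices are real. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm. The letter $c$ denotes absolute constants.

In \emph{smoothed regression}, the actions are $X_t\in\R^{n\times k}$ and the hitting costs are
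\[
f_t(X)=\|XA_t-B_t\|_F^p ,\qquad p\in\{1,2\}.
\]
The columns of $A_t$ and $B_t$ are the features and responses seen in round $t$. There can be any number of them, of any size. By translation we take $X_0=0$.

In \emph{smoothed PCA}, we have $1\le k<n$, and the action set and hitting costs are
\[
\mathcal F_{n,k}=\{P\in\R^{n\times n}:0\preceq P\preceq I,\ \tr P=k\},
\qquad f_t(P)=\tr\big(C_t(I-P)\big),\quad C_t\succeq0 .
\]
The set $\mathcal F_{n,k}$ is the convex hull of the rank-$k$ orthogonal projections. If $P$ is a projection and $C_t=uu^\top$, then $f_t(P)=\|u-Pu\|^2$. The switching cost is $\|P_t-P_{t-1}\|_1$.

\paragraph{Performance metrics.}
Let $\cost(ALG)$ be the sum of an algorithm's hitting and switching costs. Let $\OPT$ be the least cost of any action sequence with the same starting point. In regression, $\OPT_F$ denotes this quantity for Frobenius switching costs.

\begin{definition}
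An algorithm is \textbf{$C$-competitive} if $\cost(ALG)\le C\cdot\OPT$ on every instance.
\end{definition}

By convexity, a randomized algorithm can be replaced by its mean at no extra cost \citep{bansal2015}. The following bounds adapt the hypercube construction of \citet{friedman1993}. All proofs are in the appendix.

\begin{proposition}\label{prop:lower}
For all $n\ge1$ and $T\ge k$, smoothed regression has competitive ratio at least $\frac34\sqrt k$, in both the Frobenius and the trace norm. For all $n>k$, smoothed PCA has competitive ratio at least $\sqrt k/16$, even if an additive constant is allowed.
\end{proposition}

\section{The Sliced Steiner Point (SSP)}

SSP combines two existing ideas. One is the functional Steiner point, which grew out of the use of Steiner points for nested bodies by \citet{bubeck2020}. The other is the use of Gaussian projections to pass from scalar to vector inequalities \citep{marcinkiewicz1939}. That transfer is automatic for linear maps. The Steiner point is a nonlinear function of the data, which is the source of the difficulty here.

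\subsection{A Geometric Interpretation}

Take $p=1$ and let $r\in\R^n$ be a standard Gaussian vector. The \emph{slice} in direction $r$ is the problem on $\R^k$ with costs
\[
\varphi_t^r(y)=\|A_t^\top y-B_t^\top r\| .
\]
A matrix path $Y_t$ gives a path $Y_t^\top r$ for the slice, whose expected cost is at most the Frobenius cost of $Y$. We can thus serve each slice with some $x_t(r)$ at expected cost $O(k)\OPT_F$. We then play $X_t=\E[r\,x_t(r)^\top]$, the best linear fit to the map $r\mapsto x_t(r)$.

The fitting step can magnify costs. Suppose that a round affects only a fraction $\delta$ of the slices. These may all have a component of size about $\sqrt{\log(1/\delta)}$ in one direction. The matrix then moves farther than the average slice by that factor. To avoid dependence on $n$ and $T$, we must show that different slices cannot pay at very different times. We will see that, in effect, only $\delta\ge2^{-O(k)}$ matters.

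\subsection{The Algorithm}

Let $\varphi_t:\R^k\to[0,\infty]$ be closed proper convex costs, with starting point $y_0$ and offline optimum $\opt$. For $\|v\|\le1/2$, set $w_0=0$ and
\[
w_t(v)=\min_{y_1,\dots,y_t}\ \sum_{s=1}^t\big(\varphi_s(y_s)+\|y_s-y_{s-1}\|\big)-\langle v,y_t-y_0\rangle,
\qquad \Delta_t=w_t-w_{t-1}.
\]
Throughout, $\theta$ is uniform on the unit sphere of $\R^k$, and $\nu$ is uniform on the ball of radius $1/2$. The functional Steiner point is
\begin{equation}\label{eq:steiner}
x_t=y_0-2k\,\E[w_t(\theta/2)\,\theta].
\end{equation}
We use the following discrete-time form of the analysis of \citet{sellke2020}.

\begin{lemma}\label{lem:steiner}
For $\|v\|\le1/2$ we have $\Delta_t(v)\ge0$ and $\sum_t\Delta_t(v)\le\frac32\opt$. Moreover,
\[
\varphi_t(x_t)\le\E\,\Delta_t(\nu),\qquad
x_t-x_{t-1}=-2k\,\E[\Delta_t(\theta/2)\,\theta],\qquad
\|x_t-y_0\|\le3\,\opt .
\]
In particular, the total hitting cost is at most $\frac32\opt$ and the total movement is at most $3k\,\opt$.
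\end{lemma}

\begin{algorithm}[ht]
\caption{Sliced Steiner Point ($p=1$)}\label{alg:ssp}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE For each $r\in\R^n$, let $x_t(r)$ be the point \eqref{eq:steiner} for $\varphi^r_1,\dots,\varphi^r_t$, with $y_0=0$.
\STATE Play $X_t=\E[r\,x_t(r)^\top]$, where $r\sim N(0,I_n)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $p=2$ we add a balance condition in the spirit of OBD. \emph{Balanced SSP} has a parameter $\kappa\ge1$. It first subtracts $\min f_t$ from $f_t$, which amounts to projecting the rows of $B_t$ onto the row space of $A_t$. It then gives Algorithm~\ref{alg:ssp} the cost $\lambda_t\|XA_t-B_t\|_F$. The weight $\lambda_t\ge0$ is chosen so that the resulting action satisfies
\begin{equation}\label{eq:balance}
\|X_tA_t-B_t\|_F=\kappa\lambda_t .
\end{equation}
Appendix~\ref{app:reg} shows that such a weight exists.

\subsection{Examples}

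\paragraph{One output:} If $n=1$, then $x_t(r)=r\,x_t(1)$, and SSP is the functional Steiner point.

\paragraph{One feature:} If $k=1$, the costs $\lambda_t\|X-b_t\|$ describe tracking a point in $\R^n$. When $\lambda_t>3/2$, every slice moves to $b_t^\top r$, so SSP moves to $b_t$.

\section{A Competitive Algorithm for Regression}

The main result of this section bounds the hitting and switching costs of SSP separately.

\begin{theorem}\label{thm:reg}
Let $q\ge\max\{2,\min\{k,\ln T\}\}$. SSP for $p=1$, and Balanced SSP with a suitable $\kappa=\Theta(\sqrt q)$ for $p=2$, satisfy
\begin{align*}
\sum_t f_t(X_t)&\le c\,q^{p/2}\,\OPT_F, &
\sum_t\|X_t-X_{t-1}\|_F&\le c\,q\sqrt k\,\OPT_F,\\
\max_t\|X_t\|_F&\le9\,\OPT_F, &
\sum_t\|X_t-X_{t-1}\|_1&\le c\,k\sqrt q\,\OPT_F .
\end{align*}
In particular, $q=k+1$ gives competitive ratio $O(k^{3/2})$ in both norms, for all $n$ and $T$.
\end{theorem}

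For Frobenius switching costs and $T$ polynomial in $k$, this matches Proposition~\ref{prop:lower} within a factor $O(\log(2k))$. The theorem also extends the polyhedral guarantee of \citet{chen2018} to costs with a large flat set of minimizers. Up to constants, their Euclidean bound is the case $k=1$ of the following statement.

\begin{corollary}\label{cor:flat}
Suppose that each $f_t:\R^{n\times k}\to[0,\infty]$ is minimized on $\{X:XA_t=B_t\}$, where $A_t^\top A_t=I$, and that $f_t(X)\ge\min f_t+\alpha\|XA_t-B_t\|_F$. With Frobenius switching costs there is an $O(k^{3/2}+\sqrt k/\alpha)$-competitive algorithm.
\end{corollary}

We now outline the proof. Subtract the comparator from an optimal path for one slice. Up to errors bounded by the comparator's cost, the difference is nearly optimal for the \emph{homogeneous} problem with costs $\|A_t^\top z\|$. This problem is the same for all slices. Lemma~\ref{lem:dom} uses it to bound each $\Delta_t$ by a linear function of the comparator's per-round costs. The coefficients depend only on the features, and each round's cost receives total weight $2^{O(k)}$.

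Linear bounds survive taking $L^2$ norms over $r$. We therefore obtain $\sum_t\|\Delta_t\|_{L^2}\le2^{O(k)}\OPT_F$, while Lemma~\ref{lem:steiner} gives $\sum_t\|\Delta_t\|_{L^1}\le\frac32\OPT_F$. Interpolation yields $O(\OPT_F)$ in $L^{1+1/k}$. H\"older's inequality completes the proof, since a Gaussian variable has $L^{k+1}$ norm $O(\sqrt k)$.

\section{A Competitive Algorithm for PCA}

Subspaces near a fixed reference subspace are graphs of linear maps, so PCA is locally a regression problem. To use this globally, we keep a reference matrix and update it only when no nearby comparator can serve the recent data cheaply. As in OBD, the update is a projection onto a level set. Here it is a level set of the offline cost of the recent rounds.

\begin{theorem}\label{thm:pca}
For all $n>k$ and all horizons, smoothed PCA has deterministic algorithms with $\cost(ALG)\le C(\OPT+1)$, where
\begin{enumerate}
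\item[(a)] $C=O(k^{3/2}\log(2k))$, with actions in $\mathcal F_{n,k}$;
\item[(b)] $C=O(k^{7/2})$, with actions that are rank-$k$ projections.
\end{enumerate}
In both cases the comparator may use all of $\mathcal F_{n,k}$. If $P_0$ is a projection, the additive term can be dropped.
\end{theorem}

Part (b) uses the top $k$ eigenvectors of the reference matrix. The next eigenvalue can be as large as $1-1/(k+1)$, which forces frequent updates. Part (a) keeps all eigenvectors whose eigenvalues are within a small constant of $1$, of which there are at most $2k$. A second sliced algorithm then decides which of these directions to give up.

When $k=n-1$, the matrix $I-P$ ranges over all density matrices. This gives the matrix analogue of the uniform metrical task system.

\begin{corollary}
Consider $n\times n$ density matrices $Q$, with costs $\tr(C_tQ)$ for $C_t\succeq0$ and trace-norm switching costs. Allowing an additive constant, the optimal competitive ratio lies between $\Omega(\sqrt n)$ and $O(n^{3/2}\log n)$.
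\end{corollary}

\appendix

\section{Lower bounds on the competitive ratio}

We prove Proposition~\ref{prop:lower}. It suffices to consider deterministic algorithms.

\paragraph{Regression.}
In round $i\le k$, choose $\sigma_i\in\{\pm1\}$ with $\sigma_i(X_{i-1})_{1i}\le0$ and present $\|Xe_i-\sigma_ie_1\|^p$. The learner pays at least $\min_{0\le u\le1}(u+(1-u)^p)\ge3/4$ in each round. The comparator moves once to $e_1\sigma^\top$ and pays $\sqrt k$ in either norm.

\paragraph{PCA.}
Write $Q=I-P$, fix orthonormal vectors $e_0,\dots,e_k$, and let $\lambda=100k^2$. We repeat the following phase. First present $C=\lambda\sum_{i=1}^ke_ie_i^\top$. Then, for $i=1,\dots,k$, present $\lambda u_iu_i^\top$ with $u_i=e_i-\sigma_ie_0/k$. The sign is chosen so that $\sigma_iQ_{0i}\le0$ for the learner's current action.

Suppose the learner pays less than $1/4$ in a phase. Every action has $\sum_{i=0}^kQ_{ii}\ge1$, so $Q_{00}\ge1-1/(4\lambda)$ after the first round. Hence $Q_{00}\ge1/2$ for the rest of the phase. The response to $u_i$ satisfies
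\[
|Q_{0i}-\sigma_iQ_{00}/k|\le\|Qu_i\|\le(u_i^\top Qu_i)^{1/2}\le1/(20k).
\]
Thus each of these $k$ rounds has switching cost at least $9/(20k)$, a contradiction.

The comparator plays the span of $e_1,\dots,e_k$ and then the span of $u_1,\dots,u_k$. It has no hitting cost. These subspaces have one nonzero principal angle, with tangent $1/\sqrt k$. Apart from its first move, the comparator therefore pays at most $4/\sqrt k$ per phase. \qed

\section{Proof of Lemma~\ref{lem:steiner}}

The linear term in $w_t(v)$ changes the cost of a path by at most half of that cost. Hence $w_t(v)\le\frac32\opt$, and any minimizing path $y$ has cost at most $3\,\opt$. Deleting its last step gives $w_t(v)\ge w_{t-1}(v)+\varphi_t(y_t)$. So $\Delta_t(v)\ge\varphi_t(y_t)\ge0$, and the sum of the $\Delta_t(v)$ telescopes.

The function $w_t$ is concave. For almost every $v$ its gradient is $y_0-y_t(v)$, where $y_t(v)$ is the endpoint of a minimizing path. The divergence theorem applied to \eqref{eq:steiner} gives $x_t=\E\,y_t(\nu)$. Jensen's inequality now bounds $\varphi_t(x_t)$ and $\|x_t-y_0\|$. The formula for $x_t-x_{t-1}$ is immediate from \eqref{eq:steiner}. \qed

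\section{Proof of Theorem~\ref{thm:reg} and Corollary~\ref{cor:flat}}\label{app:reg}

We first state the key lemma. Given seminorms $g_1,\dots,g_T$ on $\R^k$, define
\[
\cost_{s,t}(z)=\sum_{i=s+1}^t\big(g_i(z_i)+\|z_i-z_{i-1}\|\big),
\qquad N_{s,t}(u)=\min_{z:\,z_s=u}\cost_{s,t}(z).
\]
Jumping to the origin shows that $N_{s,t}(u)\le\|u\|$. For $\xi=(\xi_0,\dots,\xi_T)\ge0$, call a path $z_0,\dots,z_\tau$ \emph{$\xi$-tame} if $\|z_0\|\le\xi_0$ and
\begin{equation}\label{eq:tame}
\cost_{s,\tau}(z)\le3N_{s,\tau}(z_s)+\sum_{i=s+1}^\tau\xi_i\qquad\text{for all }0\le s\le\tau .
\end{equation}

\begin{lemma}\label{lem:dom}
There are linear functionals $\ell_1,\dots,\ell_T$ with nonnegative coefficients, depending only on $g_1,\dots,g_T$, such that the following hold for all $\xi\ge0$:
\begin{enumerate}
\item[(i)] $\sum_t\ell_t(\xi)\le1200^k\sum_s\xi_s$;
\item[(ii)] every $\xi$-tame path $z_0,\dots,z_{t-1}$ has $N_{t-1,t}(z_{t-1})\le\ell_t(\xi)$.
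\end{enumerate}
\end{lemma}

\paragraph{A common majorant for the slices.}
Let $p=1$, and let $Y_t$ be an optimal path for Frobenius switching costs. Put $y_s^*=Y_s^\top r$, $\xi_0=0$ and
\[
\xi_s=\varphi^r_s(y^*_s)+\|y^*_s-y^*_{s-1}\| .
\]
Since $\E\|M^\top r\|^2=\|M\|_F^2$, we have $\sum_s\|\xi_s\|_{L^2}\le\OPT_F$. Take $g_s(z)=\|A_s^\top z\|$. For any path $y$, its cost at step $s$ in the slice differs from $\cost_{s-1,s}(y-y^*)$ by at most $\xi_s$.

Fix $r$ and $v$, let $y$ attain $w_{t-1}(v)$ in slice $r$, and put $z=y-y^*$. Given $s\le t-1$, replace the part of $y$ after time $s$ by $y^*+u$, where $u$ attains $N_{s,t-1}(z_s)$. Measured from $y_s$, the linear term changes the cost of either continuation by at most half. By optimality, the original continuation costs at most three times the new one. It follows that $z$ is $4\xi$-tame. Extending $y$ by one step in the same way gives
\begin{equation}\label{eq:major}
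\Delta_t(r,v)\le\tfrac32\big(N_{t-1,t}(z_{t-1})+\xi_t\big)\le6\,\ell_t(\xi)+\tfrac32\xi_t .
\end{equation}

\paragraph{Interpolation.}
Let $v$ be $\nu$ or $\theta/2$, independent of $r$, and take norms over both variables. Lemma~\ref{lem:steiner} gives $\sum_t\Delta_t\le\frac32\sum_s\xi_s$. Therefore $\sum_t\|\Delta_t\|_{L^1}\le\frac32\OPT_F$, and Cauchy--Schwarz gives $\sum_t\|\Delta_t\|_{L^2}\le\frac32\sqrt T\,\OPT_F$. The functionals $\ell_t$ do not depend on $r$ or $v$, so \eqref{eq:major} and Minkowski's inequality also give
\[
\sum_t\|\Delta_t\|_{L^2}\le\tfrac32\,(4\cdot1200^k+1)\,\OPT_F .
\]
Let $q'=q/(q-1)$. We have $\|\Delta_t\|_{L^{q'}}\le\|\Delta_t\|_{L^1}^{1-2/q}\|\Delta_t\|_{L^2}^{2/q}$. H\"older's inequality over $t$ and the assumption on $q$ yield
\begin{equation}\label{eq:interp}
\sum_t\|\Delta_t\|_{L^{q'}}\le\tfrac32\min\{\sqrt T,\,4\cdot1200^k+1\}^{2/q}\,\OPT_F\le c\,\OPT_F .
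\end{equation}

\paragraph{Averaging the slices.}
A standard Gaussian variable has $L^q$ norm at most $\sqrt q$. A standard Gaussian vector in $\R^k$ is $\theta$ times an independent radius of $L^q$ norm at least $\sqrt k$. So each coordinate of $\theta$ has $L^q$ norm at most $\sqrt{q/k}$. Applying Minkowski's inequality to squared coordinates, we get, for matrices $\Gamma$ of the appropriate sizes,
\begin{equation}\label{eq:moments}
\|\Gamma^\top r\|_{L^q}\le\sqrt q\,\|\Gamma\|_F,\qquad
\|r^\top\Gamma\theta\|_{L^q}\le\sqrt q\,\|\Gamma\theta\|_{L^q}\le\min\Big\{\frac{q}{\sqrt k}\|\Gamma\|_F,\ \sqrt q\,\|\Gamma\|\Big\}.
\end{equation}
By Lemma~\ref{lem:steiner},
\[
\langle\Gamma,X_t-X_{t-1}\rangle=-2k\,\E[\Delta_t(r,\theta/2)\,r^\top\Gamma\theta]
\le2k\,\|\Delta_t\|_{L^{q'}}\|r^\top\Gamma\theta\|_{L^q}.
\]
Take the supremum over $\|\Gamma\|_F\le1$ or over $\|\Gamma\|\le1$, and sum using \eqref{eq:interp}. This proves both movement bounds.

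For the hitting cost, let $d_t(r)=A_t^\top x_t(r)-B_t^\top r$. Then $X_tA_t-B_t=\E[r\,d_t(r)^\top]$ and $\|d_t(r)\|\le\E_\nu\Delta_t(r,\nu)$. The first bound in \eqref{eq:moments} gives $f_t(X_t)\le\sqrt q\,\|\Delta_t\|_{L^{q'}}$, which we again sum using \eqref{eq:interp}. Finally, Bessel's inequality and Lemma~\ref{lem:steiner} give $\|X_t\|_F\le\|x_t(r)\|_{L^2}\le3\,\OPT_F$.

\paragraph{Squared costs.}
Let $\kappa=c\sqrt q\ge1$ be the constant just obtained for the hitting cost. Subtracting $\min f_t$ lowers the online and offline costs equally, so we may assume $\min f_t=0$.

To see that \eqref{eq:balance} has a solution, fix the past. Since the new cost has a zero, the optimum of slice $r$ is at most a constant times $\|r\|$, uniformly in $\lambda_t$. The minimizing paths therefore lie in a compact set, and $w_t(v)$ is continuous in $\lambda_t$. By dominated convergence, $X_t$ is a bounded continuous function of $\lambda_t$. The intermediate value theorem gives a solution.

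Let $H=\sum_tf_t(X_t)$. Write $\OPT_F=H^*+M^*$ as the sum of its hitting and switching parts. Let $\OPT'$ be the optimum for the weighted costs given to Algorithm~\ref{alg:ssp}. By \eqref{eq:balance}, the case $p=1$ and Cauchy--Schwarz,
\[
H/\kappa\le\kappa\,\OPT',\qquad \OPT'\le M^*+\sqrt{HH^*}/\kappa .
\]
Thus $H\le\kappa^2M^*+H/2+\kappa^2H^*/2$, so $H\le2\kappa^2\OPT_F$. Substituting gives $\OPT'\le3\,\OPT_F$. The other three bounds now follow from the case $p=1$.

\paragraph{Proof of Corollary~\ref{cor:flat}.}
Run SSP on the costs $\alpha\|XA_t-B_t\|_F$, whose optimum is at most $\OPT$. Play $X_t-(X_tA_t-B_t)A_t^\top$, which minimizes $f_t$. The total hitting cost is at most $\OPT$. The movement exceeds that of SSP by at most $2\sum_t\|X_tA_t-B_t\|_F\le c\sqrt k\,\OPT/\alpha$. \qed

\section{Proof of Lemma~\ref{lem:dom}}

Condition \eqref{eq:tame} is a discrete analogue of quasi-minimality \citep{giaquinta1984}, and the decay estimate below is a hole-filling argument \citep{widman1971}. Induction on dimension was used for chasing problems by \citet{antoniadis2016} and \citet{bubeck2019}. Here it appears only in the analysis.

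We construct the functionals by induction on $k$, with a constant $\Lambda_k$ in (i). For $k=0$ take $\ell_t=0$ and $\Lambda_0=0$. Now let $k\ge1$.

\paragraph{Blocks.}
Set $t_0=0$. While $t_j<T$, let $t_{j+1}$ be the first $t>t_j$ such that
\begin{equation}\label{eq:observable}
N_{t_j,t}(u)\ge\|u\|/2\quad\text{for all }u .
\end{equation}
If there is no such $t$, set $t_{j+1}=T$. Let $\beta_j$ be the sum of $\xi_s$ over $s\in(t_j,t_{j+1}]$, with $\xi_0$ added to $\beta_0$. Define
\[
\rho_j=13\sum_{l\le j}(5/6)^{j-l}\beta_l,\qquad\text{so that}\qquad\sum_j\rho_j\le78\sum_s\xi_s .
\]

\paragraph{Tame paths are small.}
Let $z_0,\dots,z_\tau$ be $\xi$-tame, with $t_j\le\tau<t_{j+1}$. We claim that
\begin{equation}\label{eq:small}
\|z_s\|\le\rho_j\qquad\text{for }t_j\le s\le\tau .
\end{equation}
Write $E_i=\cost_{t_i,\tau}(z)$. For $i<j$, \eqref{eq:observable} gives $\|z_{t_i}\|\le2(E_i-E_{i+1})$. Tameness gives $E_i\le3\|z_{t_i}\|+\sum_{l=i}^j\beta_l$. Hence
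\[
E_{i+1}\le\tfrac56E_i+\tfrac16\sum_{l=i}^j\beta_l .
\]
Also $E_0\le3\sum_{l\le j}\beta_l$. Induction on $i$ yields $E_i\le3\sum_{l\le j}(5/6)^{\max\{i-l-1,0\}}\beta_l$. If $j\ge1$, then
\[
\|z_s\|\le\|z_{t_{j-1}}\|+E_{j-1}\le3E_{j-1}\le\rho_j,
\]
because $9(6/5)^2<13$. If $j=0$, then $\|z_s\|\le\xi_0+E_0\le4\beta_0$. This proves \eqref{eq:small}. For the last round of the block we may therefore take $\ell_{t_{j+1}}(\xi)=\rho_j$.

\paragraph{Removing one direction.}
Condition \eqref{eq:observable} fails at time $t_{j+1}-1$. So there is a path on $[t_j,t_{j+1}-1]$ that starts at a unit vector and has cost less than $1/2$. All its points have norm at least $1/2$. Normalize them to unit vectors $e_s$. This at most doubles the cost of each step, so the numbers
\[
\delta_s=g_s(e_s)+\|e_s-e_{s-1}\|,\qquad t_j<s<t_{j+1},
\]
sum to at most $1$.

Choose linear isometries $J_s:\R^{k-1}\to e_s^\perp$ with $\|J_s-J_{s-1}\|\le\|e_s-e_{s-1}\|$. To do so, compose $J_{s-1}$ with the plane rotation taking $e_{s-1}$ to $e_s$, or with the identity if these vectors agree. The seminorms $g'_s=g_s\circ J_s$ define a system on $\R^{k-1}$ starting at time $t_j$. We mark its quantities with primes.

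Let $t_j\le s\le s'<t_{j+1}$ and $\delta=\sum_{i=s+1}^{s'}\delta_i$. If a path $z$ has norm at most $\rho_j$ on $[s,s']$, then $z'_i=J_i^\top z_i$ satisfies
\begin{equation}\label{eq:down}
\cost'_{s,s'}(z')\le\cost_{s,s'}(z)+\rho_j\delta .
\end{equation}
Indeed, $g'_i(z'_i)\le g_i(z_i)+\rho_jg_i(e_i)$ and $\|z'_i-z'_{i-1}\|\le\|z_i-z_{i-1}\|+\rho_j\|e_i-e_{i-1}\|$.

In the other direction, for $\|u\|\le\rho_j$ we have
\begin{equation}\label{eq:up}
N_{s,s'}(u)\le N'_{s,s'}(J_s^\top u)+3\rho_j\delta .
\end{equation}
To see this, let the path $u'$ attain $N'_{s,s'}(J_s^\top u)$. Its cost is at most $\rho_j$, so $\|u'_i\|\le2\rho_j$. The lifted path $J_iu'_i+\langle e_s,u\rangle e_i$ starts at $u$, and its cost at step $i$ exceeds that of $u'$ by at most $3\rho_j\delta_i$.

\paragraph{The induction step.}
Define $\xi'_{t_j}=\rho_j$ and $\xi'_s=\xi_s+10\rho_j\delta_s$ for $t_j<s<t_{j+1}$. The map $\xi\mapsto\xi'$ is linear with nonnegative coefficients, and $\sum_s\xi'_s\le\beta_j+11\rho_j$.

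Let $t_j<t<t_{j+1}$, and let $z_0,\dots,z_{t-1}$ be $\xi$-tame. By \eqref{eq:small}, \eqref{eq:down} and \eqref{eq:up}, the path $z'_{t_j},\dots,z'_{t-1}$ is $\xi'$-tame in the smaller system. The induction hypothesis and one more use of \eqref{eq:up} give
\[
N_{t-1,t}(z_{t-1})\le\ell'_t(\xi')+3\rho_j\delta_t .
\]
We define $\ell_t(\xi)$ to be the right side, which proves (ii). Summing over the blocks,
\[
\sum_t\ell_t(\xi)\le\sum_j\big(\Lambda_{k-1}(\beta_j+11\rho_j)+4\rho_j\big)\le(859\Lambda_{k-1}+312)\sum_s\xi_s .
\]
Thus we can take $\Lambda_k=859\Lambda_{k-1}+312\le1200^k$. \qed

\section{Proof of Theorem~\ref{thm:pca}}

We work with $Q=I-P$. The feasible matrices satisfy $0\preceq Q\preceq I$ and $\tr Q=n-k$, and the hitting cost is $\tr(C_tQ)$. Set $\gamma=10^{-3}$ for part (a) and $\gamma=1/(k+1)$ for part (b). In both cases let $\eps=\gamma/100$.

We may split a round into finitely many steps with costs $\lambda_iC_t$, where $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. This does not increase $\OPT$. Among the actions chosen in these steps, we play the one with least $f_t$. This does not increase the online cost.

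\paragraph{Epochs.}
Each epoch has a feasible reference $\hat Q$, initially $I-P_0$. Let $W(Q)$ be the offline cost of the epoch's steps so far when the starting point is $Q$. This is a convex function. The epoch ends when
\begin{equation}\label{eq:epoch}
\min_{Q\text{ feasible}}\ \|Q-\hat Q\|_F^2+W(Q)
\end{equation}
reaches $\eps^2$. The minimum is continuous in the fraction of the current cost that is included, so we can split the round to reach this value exactly. The minimizer $\hat Q'$ is the next reference.

Let $Q^*$ be the position of the offline optimum at the start of a completed epoch, and let $D$ be its cost during that epoch. Strong convexity in \eqref{eq:epoch} gives
\[
\|Q^*-\hat Q\|_F^2+D\ge\eps^2+\|Q^*-\hat Q'\|_F^2 .
\]
On the feasible set, $Q\mapsto\|Q-\hat Q'\|_F^2$ is $2$-Lipschitz in the trace norm. Replacing $Q^*$ by the comparator's position at the end of the epoch thus raises the last term by at most $2D$. By telescoping,
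\begin{equation}\label{eq:count}
\text{the number of epochs is at most }1+3\,\OPT/\eps^2 .
\end{equation}

Now fix an epoch, completed or not, and number its steps $i=1,2,\dots$. By \eqref{eq:epoch}, it has a feasible \emph{witness} path $Q_0,Q_1,\dots$ with $\|Q_0-\hat Q\|_F\le\eps$ and cost at most $\eps^2$. All its points lie within Frobenius distance $2\eps$ of $\hat Q$. The witness is used only in the analysis.

\paragraph{Reduction to regression.}
Let $m$ be the larger of $k$ and the number of eigenvalues of $\hat Q$ below $\gamma$. There are fewer than $k/(1-\gamma)$ such eigenvalues. So $m\le2k$ in part (a), and $m=k$ in part (b). Write matrices in block form in an eigenbasis of $\hat Q$, with the $m$ smallest eigenvalues in the first block. Factor $C_i=\binom{A_i}{B_i}\binom{A_i}{B_i}^\top$, where $A_i$ has $m$ rows. If $m=n$, the second block is empty and the regression below is trivial.

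A feasible $Q$ with $\|Q-\hat Q\|_F\le2\eps$ has $Q_{22}\succeq(\gamma/2)I$ and $\|Q_{21}\|_F\le2\eps$. Define
\[
M=-Q_{22}^{-1}Q_{21},\qquad S=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}.
\]
Then $\|M\|_F\le(2/\gamma)\|Q-\hat Q\|_F\le1$ and $0\preceq S\preceq I$. Completing the square gives
\begin{equation}\label{eq:schur}
\tr(C_iQ)=\tr(A_i^\top SA_i)+\|Q_{22}^{1/2}(MA_i-B_i)\|_F^2 .
\end{equation}
On this convex set of matrices $Q$, differentiation gives $dM=-Q_{22}^{-1}(dQ_{21}+dQ_{22}M)$ and $dS=\binom IM^\top dQ\binom IM$. Therefore
\begin{equation}\label{eq:lip}
\|dM\|_F\le(3/\gamma)\|dQ\|_1,\qquad\|dS\|_1\le2\|dQ\|_1 .
\end{equation}

Run Balanced SSP from $0$ on the costs $\|XA_i-B_i\|_F^2$, with $q=m+1$. Applying \eqref{eq:schur} and \eqref{eq:lip} to the witness, the optimum of this regression problem is at most
\begin{equation}\label{eq:regopt}
\big(2\|Q_0-\hat Q\|_F+3\,\cost(\text{witness})\big)/\gamma\le1/20 .
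\end{equation}
By Theorem~\ref{thm:reg}, the actions $X_i$ satisfy $\|X_i\|\le1$. Their total hitting cost and trace-norm movement are $O(k^{3/2})$.

For any matrix $X$, let $G=\binom IX$ and $G^+=(G^\top G)^{-1}G^\top$. The projection onto the graph of $X$ is $\Pi(X)=GG^+$. We have $\|G^+\|\le1$ and
\[
d\Pi=(I-\Pi)\,dG\,G^++\big((I-\Pi)\,dG\,G^+\big)^\top,\qquad
dG^+=-G^+dG\,G^++G^+(G^+)^\top dG^\top(I-\Pi).
\]
So $\Pi$ and $G^+$ are $2$-Lipschitz functions of $X$ in the trace norm. Also
\begin{equation}\label{eq:graph}
\binom{A_i}{B_i}=GA_i-\binom0{XA_i-B_i},
\qquad\text{so}\qquad \tr\big(C_i(I-\Pi(X))\big)\le\|XA_i-B_i\|_F^2 .
\end{equation}

If $m=k$, we play $P=\Pi(X_i)$. The move at the start of the epoch costs at most $2k$, the diameter bound for $\mathcal F_{n,k}$. The epoch therefore costs $O(k^{3/2})$. Together with \eqref{eq:count}, this proves (b).

\paragraph{Giving up the surplus directions.}
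It remains to treat part (a) when $h=m-k\ge1$. In this case $\|\hat Q_{11}\|\le\gamma$. Let $S_i$ be the Schur complements along the witness. Every feasible $Q$ has $\tr Q_{11}\ge h$, and along the witness $\|Q_{11}-S\|_1\le8\eps^2/\gamma\le\eps$. With \eqref{eq:schur} and \eqref{eq:lip}, this gives
\begin{equation}\label{eq:S}
\tr S_0\ge0.99h,\quad\|S_0-\hat Q_{11}\|_F\le2\eps,\quad
\sum_i\|S_i-S_{i-1}\|_1\le2\eps^2,\quad\sum_i\tr(A_i^\top S_iA_i)\le\eps^2 .
\end{equation}

Now let $r$ be uniform on $\{\pm1\}^m$, and define
\[
K_r=\{y\in\R^m:\ \|y-\hat Q_{11}r\|\le\gamma,\ \langle r,y\rangle\ge h/2\}.
\]
Call $r$ \emph{alive} at step $i$ if some path $y_0,\dots,y_i$ in $K_r$ has
$\sum_{s\le i}(\|A_s^\top y_s\|^2+\|y_s-y_{s-1}\|)\le1$.
While $r$ is alive, let $x_i(r)$ be the point \eqref{eq:steiner} for the costs $\|A_s^\top y\|^2$ restricted to $K_r$, started anywhere in $K_r$. Otherwise let $x_i(r)=0$. While $r$ is alive, the optimum from that starting point is at most $1+2\gamma\le2$. The final jump to $0$ costs at most $\gamma\sqrt m+\gamma\le m$. By Lemma~\ref{lem:steiner}, for every $r$,
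\begin{equation}\label{eq:inner}
\sum_i\|A_i^\top x_i(r)\|^2\le3,\qquad\sum_i\|x_i(r)-x_{i-1}(r)\|\le7m .
\end{equation}

At least half of the vectors $r$ stay alive throughout the epoch. To see this, consider $y_i=S_ir$ and use \eqref{eq:S}.
\begin{itemize}
\item Its expected cost is at most $3\eps^2$, so its cost exceeds $1$ with probability at most $3\eps^2$.
\item We have $\E\max_i\|(S_i-\hat Q_{11})r\|\le3\eps$, so this maximum exceeds $\gamma$ with probability at most $0.03$.
\item Since $\|S_0\|\le2\gamma$, the variance of $r^\top S_0r$ is at most $2\|S_0\|_F^2\le4\gamma\tr S_0$. Hence $r^\top S_0r<0.6\tr S_0$ with probability at most $0.03$.
\item We have $\sum_i|r^\top(S_i-S_{i-1})r|>0.09$ with probability at most $23\eps^2$.
\end{itemize}
Outside these four events, the path lies in $K_r$ and has cost at most $1$.

Put $Z_i=\E[x_i(r)\,r^\top]$. The preceding claim gives $\|Z_i\|_1\ge\tr Z_i\ge h/4$. For a unit vector $u$, Bessel's inequality gives $\|Z_i^\top u\|\le\|\langle u,x_i(r)\rangle\|_{L^2}\le2\gamma$, so $\|Z_i\|\le2\gamma$. From \eqref{eq:inner}, Bessel's inequality and $\|r\|=\sqrt m$, we obtain
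\[
\sum_i\|A_i^\top Z_i\|_F^2\le3,\qquad\sum_i\|Z_i-Z_{i-1}\|_1\le7m^{3/2}.
\]
We convert $Z_i$ into a positive semidefinite matrix by setting
\[
R_i=\int_{1/m}^1Z_iZ_i^\top\big(Z_iZ_i^\top+4\gamma^2\lambda^2I\big)^{-1}d\lambda .
\]
Then $0\preceq R_i\preceq I$ and $R_i\preceq\frac m{4\gamma^2}Z_iZ_i^\top$. A singular value $\sigma$ of $Z_i$ contributes at least $1/2$ to the trace of the integrand whenever $\lambda\le\sigma/(2\gamma)$. Thus
\[
\tr R_i\ge\tfrac12\big(\|Z_i\|_1/(2\gamma)-1\big)\ge2h .
\]
The integrand is the lower right block of $\Pi(Z_i/(2\gamma\lambda))$, so it is $1/(\gamma\lambda)$-Lipschitz in $Z_i$ in the trace norm. Since $\gamma$ is an absolute constant here,
\begin{equation}\label{eq:R}
\sum_i\tr(A_i^\top R_iA_i)=O(m),\qquad\sum_i\|R_i-R_{i-1}\|_1=O(m^{3/2}\log m).
\end{equation}

\paragraph{The action.}
With $G_i=\binom I{X_i}$, define
\[
\tilde Q_i=I-\Pi(X_i)+(G_i^+)^\top R_i\,G_i^+ .
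\]
The last term lies between $0$ and $\Pi(X_i)$, so $0\preceq\tilde Q_i\preceq I$. That term has trace $\tr(R_i(I+X_i^\top X_i)^{-1})\ge\frac12\tr R_i\ge h$. Hence $\tr\tilde Q_i\ge n-m+h=n-k$. By \eqref{eq:graph} and the Lipschitz bounds for $\Pi$ and $G^+$,
\begin{align*}
\tr(C_i\tilde Q_i)&\le3\|X_iA_i-B_i\|_F^2+2\tr(A_i^\top R_iA_i),\\
\|\tilde Q_i-\tilde Q_{i-1}\|_1&\le6\|X_i-X_{i-1}\|_1+\|R_i-R_{i-1}\|_1 .
\end{align*}
We play the feasible matrix $Q=(n-k)\tilde Q_i/\tr\tilde Q_i$. This normalization does not increase hitting costs. It is $2$-Lipschitz in the trace norm on positive semidefinite matrices of trace at least $n-k$. By \eqref{eq:R}, the epoch costs $O(k^{3/2}\log(2k))$, including its initial move. Together with \eqref{eq:count}, this proves (a).

\paragraph{Removing the additive term.}
Suppose $P_0$ is a projection. If $\OPT\ge\eps^2$, then \eqref{eq:count} is at most $4\,\OPT/\eps^2$, which gives the stated ratios. If $\OPT<\eps^2$, there is only one epoch. It has $m=k$ and $\Pi(0)=P_0$, and the optimal path is a witness with $Q_0=\hat Q$. By \eqref{eq:regopt} and Theorem~\ref{thm:reg}, the online cost is $O(k^{3/2}\OPT/\gamma)$. This is within the stated ratio in both parts. \qed

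\begin{thebibliography}{99}
\small

\bibitem[Antoniadis et~al.(2016)]{antoniadis2016}
A.~Antoniadis, N.~Barcelo, M.~Nugent, K.~Pruhs, K.~Schewior, and M.~Scquizzato. Chasing convex bodies and functions. In \emph{LATIN}, 2016.

\bibitem[Argue et~al.(2020)]{argue2020}
C.~J. Argue, A.~Gupta, and G.~Guruganesh. Dimension-free bounds for chasing convex functions. In \emph{COLT}, 2020.

\bibitem[Argue et~al.(2021)]{argue2021}
C.~J. Argue, A.~Gupta, Z.~Tang, and G.~Guruganesh. Chasing convex bodies with linear competitive ratio. \emph{Journal of the ACM}, 68(5), 2021.

\bibitem[Bansal et~al.(2015)]{bansal2015}
N.~Bansal, A.~Gupta, R.~Krishnaswamy, K.~Pruhs, K.~Schewior, and C.~Stein. A 2-competitive algorithm for online convex optimization with switching costs. In \emph{APPROX/RANDOM}, 2015.

\bibitem[Borodin et~al.(1992)]{borodin1992}
A.~Borodin, N.~Linial, and M.~Saks. An optimal on-line algorithm for metrical task system. \emph{Journal of the ACM}, 39(4), 1992.

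\bibitem[Bubeck et~al.(2019)]{bubeck2019}
S.~Bubeck, Y.~T. Lee, Y.~Li, and M.~Sellke. Competitively chasing convex bodies. In \emph{STOC}, 2019.

\bibitem[Bubeck et~al.(2020)]{bubeck2020}
S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke. Chasing nested convex bodies nearly optimally. In \emph{SODA}, 2020.

\bibitem[Chen et~al.(2018)]{chen2018}
N.~Chen, G.~Goel, and A.~Wierman. Smoothed online convex optimization in high dimensions via online balanced descent. In \emph{COLT}, 2018.

\bibitem[Christianson(2026)]{christianson2026}
N.~Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.

\bibitem[Friedman and Linial(1993)]{friedman1993}
J.~Friedman and N.~Linial. On convex body chasing. \emph{Discrete \& Computational Geometry}, 9(3), 1993.

\bibitem[Giaquinta and Giusti(1984)]{giaquinta1984}
M.~Giaquinta and E.~Giusti. Quasi-minima. \emph{Annales de l'Institut Henri Poincar\'e C}, 1(2), 1984.

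\bibitem[He et~al.(2026)]{he2026}
L.~He, S.~Yang, W.~Jiang, and L.~Zhang. Optimal competitive ratios for chasing convex functions with quadratic growth. arXiv:2611.08078, 2026.

\bibitem[Lin et~al.(2013)]{lin2013}
M.~Lin, A.~Wierman, L.~Andrew, and E.~Thereska. Dynamic right-sizing for power-proportional data centers. \emph{IEEE/ACM Transactions on Networking}, 21(5), 2013.

\bibitem[Marcinkiewicz and Zygmund(1939)]{marcinkiewicz1939}
J.~Marcinkiewicz and A.~Zygmund. Quelques in\'egalit\'es pour les op\'erations lin\'eaires. \emph{Fundamenta Mathematicae}, 32, 1939.

\bibitem[Sellke(2020)]{sellke2020}
M.~Sellke. Chasing convex bodies optimally. In \emph{SODA}, 2020.

\bibitem[Warmuth and Kuzmin(2008)]{warmuth2008}
M.~Warmuth and D.~Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. \emph{Journal of Machine Learning Research}, 9, 2008.

\bibitem[Widman(1971)]{widman1971}
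K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Mathematica}, 5, 1971.

\bibitem[Zhang et~al.(2021)]{zhang2021}
L.~Zhang, W.~Jiang, S.~Lu, and T.~Yang. Revisiting smoothed online learning. In \emph{NeurIPS}, 2021.

\end{thebibliography}
\end{document}
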